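\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\frameit}[1]{\begin{center}\fbox{\begin{minipage}{.92\columnwidth}#1\end{minipage}}\end{center}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\En}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spce}{\hspace*{5mm}}
\title{Online Learning at the Noise Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
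Regret bounds for benign sequences are usually stated in terms of the error of a predictor. We show that online linear optimization is governed by a quantity that can be much smaller: the minimum of the power spectrum of the sequence, or its \emph{noise floor}. On the Euclidean ball, the minimax regret against sequences with spectrum at most $S$ is $(\sqrt{\min S}+o(1))\sqrt T$, whereas the error of linear prediction is given by the geometric mean of $S$. With expert advice, regret is logarithmic as soon as the partial Fourier sums stay bounded at one unknown frequency.

Our main result is that the noise floor can be reached with bandit feedback. Against any oblivious sequence, a method that needs no tuning has regret $\tilde O(\min_k\{\sqrt{dN_k}+dk\})$ with $d$ arms and $\tilde O(\min_k\{d\sqrt{N_k}+d^2k\})$ on any compact subset of $\reals^d$, where $N_k$ is the noise floor at resolution $1/k$. The leading terms are optimal up to logarithms. The bounds cover all autoregressive and seasonal predictors of the unobserved losses, as well as unknown linear dynamical systems. They are polylogarithmic on some classes of sequences for which every predictor, even one with full information, has squared error $\Omega(T/\log T)$.
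\end{abstract}

\section{Introduction}

An online learner that assumes nothing about its data must accept regret of order $\sqrt T$, and much work has gone into finding properties of the data that lower this price. Rakhlin and Sridharan \cite{RS} unified variance and path-length bounds \cite{HK10,Chiang} by showing that any guess $M_t$ of the next loss vector $x_t$ can be turned into regret of order $(\sum_t\|x_t-M_t\|_*^2)^{1/2}$. Their aim was to charge the learner for noise and not for structure.

Their work leaves two questions. The first is whether prediction error is the right measure of noise. The second, raised in \cite[Section 3]{RS}, concerns bandit feedback. A guess such as an autoregression depends on past vectors that the learner never sees, and it is unclear which such guesses can still be used. We answer both questions for linear time-invariant structure. Roughly, if
$$\mbox{sequence = white noise + anything with a quiet frequency band},$$
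then only the white noise has to be paid for. The second part need not be predicted or estimated.

The setting is as follows. Let $d,T\ge2$ and let $\F\subset\reals^d$ be compact. In round $t$ the learner picks $f_t\in\F$, possibly at random, and loses $\inner{f_t,x_t}$. It then sees $x_t$ (full information) or only its own loss (bandit information). We write $\|x\|_*=\max_{f\in\F}|\inner{f,x}|$, assume $\|x_t\|_*\le1$, and study
$$\Reg_T=\sum_{t=1}^T\inner{f_t,x_t}-\min_{f\in\F}\sum_{t=1}^T\inner{f,x_t}.$$
The multi-armed bandit is the case $\F=\{e_1,\ldots,e_d\}$.

A \emph{filter} is a vector $c=(c_0,\ldots,c_{k-1})$, and it is a \emph{unit} filter if $\|c\|_2=1$. The energy that it lets through is
$$\cE(c)=\sum_{t=k}^T\|(c*x)_t\|_*^2,\qquad (c*x)_t=\sum_{j=0}^{k-1}c_jx_{t-j}.$$
We want the least energy let through by a unit filter, and it is convenient to allow mixtures of filters. With $z_t(f)=(\inner{f,x_t},\ldots,\inner{f,x_{t-k+1}})\in\reals^k$, define the \emph{noise floor}
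\begin{equation}\label{eq:floor}
N_k=\min_{W\succeq0,\ \tr W=1}\ \sum_{t=k}^T\max_{f\in\F}\,z_t(f)^\top Wz_t(f)\ \le\ \min_{\|c\|_2=1}\cE(c).
\end{equation}
Padding $W$ with zeros shows that $T\ge N_1\ge N_2\ge\cdots$. Complex unit filters are covered by $W=\mathrm{Re}(cc^*)$. If $\F$ lies in the Euclidean unit ball, Parseval's identity therefore gives
\begin{equation}\label{eq:parseval}
N_k\le\frac1{2\pi}\int_{-\pi}^{\pi}|\hat c(\omega)|^2\,\|\hat x(\omega)\|_2^2\,d\omega,\qquad \hat c(\omega)=\sum_jc_je^{\ii\omega j},\quad \hat x(\omega)=\sum_{t=1}^Tx_te^{\ii\omega t}.
\end{equation}
The weight $|\hat c|^2/2\pi$ is a probability density, and it can be concentrated in any band of width about $1/k$. Thus $N_k$ is at most the lowest level of the smoothed power spectrum. Measuring noise in this way goes back to Pisarenko \cite{Pis}.

\paragraph{Why the Minimum of the Spectrum?} Here is an informal explanation. Lower bounds on regret come from martingale difference sequences. These have a flat spectrum, so they fit under an envelope $S$ only at the level $\min S$. In the other direction, let $Q$ be any symmetric matrix with unit diagonal. Then
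\begin{equation}\label{eq:identity}
\Big\|\sum_tx_t\Big\|_2^2=\sum_{s,t}Q_{st}\inner{x_s,x_t}+2\sum_t\Big\langle\sum_{s<t}(1-Q_{st})x_s,\ x_t\Big\rangle.
\end{equation}
The last sum pairs $x_t$ with a vector known before round $t$, so the learner can offset it by its own play. What remains is the quadratic form. Up to boundary terms, $\cE(c)$ is such a form whenever $\|c\|_2=1$, whereas a prediction error needs $c_0=1$. For a scalar stationary sequence with spectral density $S$, the first normalization leads to $\min S$ per round and the second to $\exp(\frac1{2\pi}\int\log S)$ \cite{GS}. The difficulty is to use \eqref{eq:identity} while staying in $\F$, seeing one number per round, and not knowing $c$.

\begin{example}\label{ex:ar}
For any real $a_1,\ldots,a_{k-1}$, the filter proportional to $(1,-a_1,\ldots,-a_{k-1})$ gives
$$N_k\le\frac1{1+\|a\|_2^2}\sum_{t=k}^T\Big\|x_t-\sum_{j=1}^{k-1}a_jx_{t-j}\Big\|_*^2.$$
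A bound in terms of $N_k$ thus contains the squared path-length bound, the seasonal bound with $M_t=x_{t-k+1}$, and the bound for the best autoregression in hindsight. The coefficient $1$ may stand in any position, so the ``predictor'' may even use future moves.
\end{example}

\paragraph{Relation to Known Bounds} Under bandit feedback, Hazan and Kale \cite{HK11} obtained variance bounds by estimating the running mean, and bounds for a guess \emph{available} to the learner appear in \cite{RS,WL,Ito}. For the unavailable guess $x_{t-1}$, Wei and Luo \cite{WL} and Bubeck et al.\ \cite{BLLW} obtained bounds in the unsquared path length. The latter introduced a bias toward the most recently played arm, from which our betting step descends. Zhang \cite{Zpath} recently proved the squared path-length bound for oblivious multi-armed bandits. This corresponds to the single filter $(1,-1)/\sqrt2$.

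Under full information, the closest results concern alternating regret \cite{Cevher}, where $x_t=u_t+u_{t-1}$ and the learner knows this. Zhang \cite{Zalt} and Tao and Zheng \cite{TZ} showed that the regret with $d$ experts is then $O(\log d)$. In our terms, they exploit a known spectral zero at $\omega=\pi$. Section~\ref{sec:experts} uses Zhang's potential function. Comparing a sum with a signed copy of itself, as in \eqref{eq:identity}, is Burkholder's method, which Foster, Rakhlin and Sridharan \cite{FRS} brought to online learning with random signs.

Section~\ref{sec:full} treats full information and finds the exact asymptotic minimax regret for a given spectrum. Section~\ref{sec:duel} gives a bandit version of \eqref{eq:identity} for two actions. Section~\ref{sec:learn} passes to general $\F$, learns the filter, and contains the main result, Theorem~\ref{thm:main}. Examples and an auxiliary bound follow. Proofs are in the Appendix.

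\begin{remark}
The full-information upper bounds hold against adaptive adversaries. The bandit bounds hold in expectation, for sequences fixed in advance. We make no attempt to optimize constants or running time in the bandit method.
\end{remark}

\paragraph{Notation:} We write $x[i]$ for a coordinate of $x$, $[T]$ for $\{1,\ldots,T\}$, and $\inner{W,Z}$ for $\tr(WZ)$. Time intervals consist of integers. The horizon $T$ is known. $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides powers of $\log T$.

\section{Methods for Full Information}\label{sec:full}

\subsection{The Minimax Regret of a Spectrum}

Let $\F$ be the Euclidean unit ball, and set $x_t=0$ for $t\le0$. The following method has the form of optimistic Follow the Regularized Leader \cite{RS}. Its vector $M_t$, however, is not a forecast of $x_t$. It is built from the autocorrelations of the filter.

\frameit{\textbf{Filtered Follow the Regularized Leader}\\
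Input: a unit filter $c\in\reals^k$ with $k\le T$, and a number $\bar\cE\ge0$.\\
Let $\gamma_j=\sum_lc_lc_{l+j}$ and $\Phi_0^2=\bar\cE+2k^2+(k^2T)^{2/3}$. For $t=1,\ldots,T$:\\
\spce Let $X_{t-1}=\sum_{s<t}x_s$ and $M_t=-\sum_{j=1}^{k-1}\gamma_jx_{t-j}$.\\
\spce Play the projection onto $\F$ of $g_t=-(X_{t-1}+M_t)/\Phi_{t-1}$.\\
\spce Set $\Phi_t^2=\Phi_{t-1}^2+2\inner{X_{t-1}+M_t,x_t}$.}

\begin{lemma}\label{lem:ball}
On every sequence with $\cE(c)\le\bar\cE$, the method is well defined and $\Reg_T\le\sqrt{\bar\cE}+3(k^2T)^{1/3}$.
\end{lemma}

Let $S:[-\pi,\pi]\to[0,\infty)$ be continuous and even, with $\min S\le1$. We say that a sequence has \emph{spectrum at most $S$ at resolution $1/k$} if
$$\cE(c)\le\frac T{2\pi}\int_{-\pi}^\pi|\hat c(\omega)|^2S(\omega)\,d\omega\qquad\mbox{for all }c\in\reals^k.$$
Let $\mathcal V_T(S,k)$ be the minimax expected regret over such sequences in the unit ball.

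\begin{theorem}\label{thm:limit}
If $T\to\infty$, $k\to\infty$ and $k=o(T^{1/4})$, then
$$\frac{\mathcal V_T(S,k)}{\sqrt T}\ \longrightarrow\ \sqrt{\min_\omega S(\omega)}.$$
\end{theorem}

To first order, power above the floor is of no use to Nature, at whatever frequencies it is placed.

\subsection{Exponential Weights with a Family of Signings}\label{sec:experts}

Now let $\F$ be the probability simplex. Here one quiet frequency is enough, and it need not be known. A \emph{signing} is a sequence of unit vectors $\epsilon_t$ in a real Hilbert space, with $\epsilon_t$ known before round $t$. For a finite family $(\epsilon^\pi_t)_{\pi\in\Pi}$ of signings, put
$$D^\pi_t[i]=\sum_{s\le t}x_s[i]\,\epsilon_s^\pi,\qquad B_t^\pi=\max_{0\le s\le t}\ \max_i\|D_s^\pi[i]\|.$$

\frameit{\textbf{Exponential Weights with Signings}\\
Let $\beta=\frac19\sqrt{\log d/\log(d|\Pi|)}$. For $t=1,\ldots,T$:\\
\spce Let $b$ be the least of $1,2,4,\ldots$ for which $\Pi_t=\{\pi:B^\pi_{t-1}\le b\}$ is nonempty.\\
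\spce Let $\eta=\beta/(2b)$, and let $t_0$ be the first round with this value of $b$.\\
\spce Set $q[i]\propto\exp(-\eta\sum_{s=t_0}^{t-1}x_s[i])$ and $U^\pi[i]=\eta\,(D^\pi_{t-1}[i]-\En_qD^\pi_{t-1})$. Play
$$f_t[i]=\frac{q[i]}{|\Pi_t|}\sum_{\pi\in\Pi_t}\Big(1+2\inner{\epsilon^\pi_t,U^\pi[i]}-\|U^\pi[i]\|^2+\En_q\|U^\pi\|^2\Big).$$}

For the one signing $\epsilon_t=(-1)^t$ and fixed $b$, this is the algorithm of \cite{Zalt} up to constants. What we add is that its analysis survives arbitrary vector signs, and that choosing the signing in hindsight is cheap.

\begin{theorem}\label{thm:signs}
Each $f_t$ is a probability vector, and on every sequence
$$\Reg_T\le80\sqrt{\log d\,\log(d|\Pi|)}\ \max\Big\{1,\ \min_{\pi\in\Pi}B_T^\pi\Big\}.$$
\end{theorem}

Every positive semidefinite $Q$ with unit diagonal is the Gram matrix of a signing, for which $\|D_t[i]\|^2=\sum_{r,s\le t}Q_{rs}x_r[i]x_s[i]$. Each such quadratic form therefore gives a regret bound, whatever its off-diagonal entries. Next, take $\epsilon_t=e^{\ii\omega t}\in\mathbb C\cong\reals^2$ for $T^2$ equally spaced frequencies. Rounding $\omega$ to this grid changes a partial Fourier sum by at most $\pi$, so we obtain:

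\begin{corollary}\label{cor:fourier}
One algorithm guarantees, on every sequence,
$$\Reg_T\le O\Big(\sqrt{\log d\,\log(dT)}\Big)\Big(1+\min_\omega\max_{t\le T}\Big\|\sum_{s\le t}e^{\ii\omega s}x_s\Big\|_\infty\Big).$$
\end{corollary}

The frequency has to be common to the experts. Let $u_t$ be independent random signs and $x_t=\frac12(u_{t-1}+u_t,\ u_{t-1}-u_t)$. The first coordinate has bounded partial sums at $\omega=\pi$ and the second at $\omega=0$. Their difference is $u_t$, so every learner has expected regret $\Omega(\sqrt T)$.

\section{A Method for Bandit Information}\label{sec:duel}

We begin with two actions $f^+,f^-$ on a time interval $J\subseteq[T]$ of length at most $n$. Write their losses as $\inner{f^\pm,x_t}=b_t\pm\delta_t$. In round $t$ the learner picks a sign $\sigma_t$, plays $f^{\sigma_t}$, and sees $y_t=b_t+\sigma_t\delta_t$.

We would like to estimate a weighted sum of the $\delta_t$ while paying only for the energy let through by a given $W$. There are two sources of variance. The common part $b_t$ is removed as in lock-in detection: we switch between the actions in a pattern drawn from the quiet band, and correlate the observations with that pattern. The variance due to $\delta_t$ remains, but a bet based on \eqref{eq:identity} earns it back.

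Fix $L=\lceil\log_2(32T)\rceil$. Let $J'$ be the set of $t$ with $\{t-k+1,\ldots,t\}\subseteq J$. Define a positive semidefinite matrix $Q$ on $\reals^J$ by
$$u^\top Qu=\sum_{t\in J'}(u_t,\ldots,u_{t-k+1})\,W\,(u_t,\ldots,u_{t-k+1})^\top.$$
Since $\tr W=1$, we have $Q_{tt}\le1$, with equality whenever $\{t-k+1,\ldots,t+k-1\}\subseteq J$.

\frameit{\textbf{Duel}\\
Input: $J$, $f^\pm$, $W$, $\eta>0$, and weights $\theta\in[0,4]^J$ with $\theta_t=0$ unless $Q_{tt}=1$.\\
Draw $G\sim\mathcal N(0,Q)$, and replace it by $0$ if $\|G\|_\infty>\sqrt{2L}$. Let $m_t=\En|G_t|$ for the resulting $G$.\\
Draw independent signs $\sigma'_t$ with means $\theta_t\,\mathrm{sign}(G_t)/(8m_t)$, taken as $0$ if $\theta_t=0$.\\
Set $v_t=G_t\sigma_t'$, $Y=0$ and $Z=0$. Run one of three modes, chosen uniformly:\\[1mm]
\spce\emph{Probe.} Play $\sigma_t=\sigma_t'$, and set $Y=24\sum_{t\in J}G_ty_t$.\\[1mm]
\spce\emph{Bet.} In round $t$, draw $\sigma_t$ with mean $\mu_t$, where
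$$\mu_t=-1152\,\eta\sum_{r\in J,\,r<t}(v_rv_t-G_rG_t)\,\tilde\delta_r,\qquad\tilde\delta_r=\frac{\sigma_ry_r}{1+\sigma_r\mu_r}.$$
\spce\emph{Listen.} Play one fair sign $\sigma$ throughout $J$, and set $Z=\sum_{t\in J'}z_t(f^\sigma)z_t(f^\sigma)^\top$.\\[1mm]
Return $Y$ and $Z$.}

\begin{lemma}\label{lem:duel}
If $\eta\le2^{-15}/(nL)$, the Duel is well defined, $|Y|\le1/\eta$, and $0\preceq Z\preceq nkI$. Moreover,
$$\En Y=\sum_{t\in J}\theta_t\delta_t\qquad\mbox{and}\qquad\En\sum_{t\in J}y_t\le\sum_{t\in J}b_t-\eta\,\En Y^2+576\,\eta\,\En\inner{W,Z}.$$
\end{lemma}

A bandit algorithm fed with $Y$ pays $\eta Y^2$ for its variance, and the lemma refunds that amount. The remaining charge $\inner{W,Z}$ is linear in $W$, and $Z$ is observed. Choosing the filter is therefore a \emph{full-information} problem.

\section{Learning the Filter}\label{sec:learn}

The pairs of actions will be chosen by an algorithm for the following \emph{comparison game}, which has a scale $\eta$ and at most $T$ rounds. In round $s$, Nature picks a hidden vector $\bar x_s$ with $\|\bar x_s\|_*\le1/\eta$, possibly depending on the past. The learner draws $f_s^+,f_s^-\in\F$ using fresh randomness. It receives $Y_s\in[-1/\eta,1/\eta]$, whose mean given the past and this randomness is $\frac12\inner{f_s^+-f_s^-,\bar x_s}$. A \emph{comparison learner with constant} $C\ge1$ guarantees, for the given $\eta$ and every $f^*\in\F$,
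\begin{equation}\label{eq:compare}
\En\sum_s\Big(\inner{\tfrac12(f_s^++f_s^-)-f^*,\bar x_s}-\eta Y_s^2\Big)\le\frac C\eta.
\end{equation}
Section~\ref{sec:aux} shows that known techniques supply such learners.

One obstacle remains. A duel cannot measure the rounds near the ends of its interval, and Nature could hide all the advantage of an action there. We therefore randomize the ends, and use two comparison learners in alternation so that each pair is independent of both ends of its interval. The ends have geometric tails. Hence, up to a negligible error, a round is at most four times as likely to fall in an interval as in its interior, and bounded weights $\theta_t$ correct the difference.

\frameit{\textbf{Duels with Learning the Filter}\\
Input: a comparison learner with constant $C$. Run phases with $k=1,2,4,\ldots$\\
In a phase that starts after round $t_0$:\\
\spce Set $n=4Lk$ and $\eta=2^{-15}/(nL)$. Start two new comparison learners with scale $\eta$.\\
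\spce Draw $\zeta_0,\zeta_1,\ldots$ independently from $\{1,\ldots,2L-1\}$, with $\Prob(\zeta_s=j)\propto2^{-|j-L|}$.\\
\spce Let $\tau_s=t_0+k(2Ls+\zeta_s)$, \ $J_s=(\tau_{s-1},\tau_s]$, \ $J_s^\circ=(\tau_{s-1}+k,\tau_s-k]$.\\
\spce Let $w_s(t)=\Prob(t\in J_s)$ and $w_s^\circ(t)=\Prob(t\in J_s^\circ)$, computed before the $\zeta$'s are drawn.\\
\spce Play arbitrarily up to round $\min\{\tau_0,T\}$. Then, for $s=1,2,\ldots$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If $t_0+2Lk(s+1)>T$, play arbitrarily until the game ends.
\item If $\sum_{r\le s-2}\inner{W_r,Z_r}>C/\eta^2$, start the next phase.
\item Set $W_s\propto\exp(-\frac1{nk}\sum_{r<s}Z_r)$, with trace one.
\item Set $\theta_t=\min\{4,w_s(t)/w_s^\circ(t)\}$ for $t\in J_s^\circ$, and $\theta_t=0$ otherwise.
\item Get $f_s^\pm$ from learner number $s\bmod2$. Run the Duel with input $(J_s,f_s^\pm,W_s,\eta,\theta)$ to get $Y_s$ and $Z_s$. Give $Y_s$ to that learner.
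\end{enumerate}}

Step 3 is the matrix exponential weights rule of Warmuth and Kuzmin \cite{WK}. Step 2 ignores the latest interval on purpose, so that the decision to run a duel is also independent of its ends.

\begin{lemma}\label{lem:phase}
Fix $f^*\in\F$ and condition on everything before a phase. The expected regret against $f^*$ during the phase is at most $1155\,C/\eta$. If another phase follows, then $N_k>CL^4k^2$.
\end{lemma}

\begin{theorem}\label{thm:main}
For every sequence fixed in advance, Duels with Learning the Filter satisfies
$$\En\Reg_T\le O\Big(\min_{k\ge1}\Big\{\sqrt{CN_k}+Ck\log^2T\Big\}\Big).$$
In particular, under bandit information and simultaneously for all $k\ge1$,
\begin{align*}
\En\Reg_T&\le O\big(\sqrt{dN_k\log T}+dk\log^3T\big)&&\mbox{for $d$ arms,}\\
\En\Reg_T&\le O\big(d\sqrt{N_k\log T}+d^2k\log^3T\big)&&\mbox{for any compact }\F\subset\reals^d.
\end{align*}
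\end{theorem}

For every $k$, the leading terms are optimal up to $\sqrt{\log T}$. Indeed, a worst-case sequence of length $N$ followed by zeros has $N_k\le N_1\le N$. Such sequences force regret $\Omega(\sqrt{dN})$ with $d\le N$ arms \cite{ACFS}, and $\Omega(d\sqrt N)$ for a suitable $\F$ when $d^2\le N$ \cite{DHK}. The lower bound of Theorem~\ref{thm:limit} also applies to bandit learners. So, on the ball, $\sqrt{T\min S}$ is the bandit rate for \emph{each} spectrum with $\min S>0$, up to a factor $O(d\sqrt{\log T})$.

By Example~\ref{ex:ar}, a bandit learner does as well as if it had been handed the best autoregressive guess in hindsight, up to an additive term linear in the order. For $k=2$ we recover the leading term of \cite{Zpath} without knowing the path length, at the price of more logarithms in the additive term.

\section{Further Examples}

\subsection{Hidden States, Quiet Bands and Spectral Zeros}

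The learner needs to know none of the parameters in the next lemma, since Theorem~\ref{thm:main} refers only to $N_k$.

\begin{lemma}\label{lem:examples}
\begin{enumerate}
\item[(a)] Let $h_t=Ah_{t-1}+u_t\in\reals^m$ and $x_t=Hh_t+v_t$, where $\|HA^ju\|_*\le\|u\|$ for some norm, all $u$ and all $j\ge0$. For arbitrary disturbances,
$$N_{2m}\le4\sum_t\|v_t\|_*^2+16m^2\sum_t\|u_t\|^2.$$
\item[(b)] Let $\F$ and the $x_t$ lie in the Euclidean unit ball. If $\|\hat x(\omega)\|_2^2\le N$ on some arc of length $\alpha$, then $N_k\le N+1$ for some $k=O(\alpha^{-1}\log T)$.
\item[(c)] If $|\sum_{s\le t}e^{\ii\omega s}\inner{f,x_s}|\le B$ for some $\omega$ and all $t$ and $f$, then $N_k\le4B^2T/k$.
\end{enumerate}
\end{lemma}

Part (a) allows marginally stable systems, such as rotations. In part (b) the sequence is unrestricted outside one band.

\subsection{Sequences that Cannot Be Predicted}

We now show that the noise floor is not a prediction error in disguise. Let $r=\lceil\log_2T\rceil$, and let Nature pass an arbitrary sequence $(u_t)_{t\in\mathbb Z}$ with $\|u_t\|_*\le1$ through a fixed filter:
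\begin{equation}\label{eq:squares}
x_t=4^{-r}\sum_{j=-r}^r(-1)^j\binom{2r}{r+j}u_{t-j^2}.
\end{equation}
Placing the coefficients on the squares is a device from the theory of approximate degree \cite{Spalek}.

\begin{lemma}\label{lem:separation}
Every sequence of the form \eqref{eq:squares} has $N_k=O(1)$ for some $k=O(\log^3T)$. On the other hand, let $u_t=\pm u$ with independent fair signs and $\|u\|_*=1$. Then any functions $M_t=M_t(x_1,\ldots,x_{t-1})$ satisfy $\En\sum_t\|x_t-M_t\|_*^2\ge T/(4r)$.
\end{lemma}

On this class, a bound in terms of prediction error cannot promise less than order $\sqrt{T/\log T}$, even with full information and nonlinear predictors. Theorem~\ref{thm:main} gives $O(C\log^5T)$ with bandit information.

Two questions are left open. We do not know the best dependence on $k$ in the additive term. Also, for a single quiet frequency, Lemma~\ref{lem:examples}(c) gives bandit regret $\tilde O(C^{2/3}(B^2T)^{1/3}+C)$, and we do not know whether a bandit learner can match Corollary~\ref{cor:fourier}.

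\section{Auxiliary Results: Learning from Comparisons}\label{sec:aux}

The learners needed in Section~\ref{sec:learn} are adaptations of known ones: mirror descent with the logarithmic barrier \cite{WL}, and continuous exponential weights with truncation \cite{Ito}. We include the proofs because our feedback is a noisy difference of two losses.

\begin{lemma}\label{lem:compare}
There is a comparison learner with $C=4d\log T+2$ for $\F=\{e_1,\ldots,e_d\}$, and one with $C=O(d^2\log T)$ for every compact $\F\subset\reals^d$.
\end{lemma}

\appendix
\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ball}}]
Let $\rho=(k^2T)^{1/3}$ and $V_t=\sum_{r,s\le t}\gamma_{|r-s|}\inner{x_r,x_s}$. This is the squared norm of the full convolution of $c$ with $(x_1,\ldots,x_t)$. The entries with index in $[k,t]$ contribute at most $\cE(c)$. There are fewer than $2k$ others, each of squared norm at most $\|c\|_1^2\le k$. Hence $V_t\le\bar\cE+2k^2$.

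Since $\gamma_0=1$, we have $V_t-V_{t-1}=\|x_t\|^2-2\inner{M_t,x_t}$. By induction,
$$\Phi_t^2=\Phi_0^2+\|X_t\|^2-V_t\ge\|X_t\|^2+\rho^2>0.$$
Concavity of the square root gives $\Phi_t\le\Phi_{t-1}-\inner{g_t,x_t}$. Summing and using $\Phi_T\ge\|X_T\|$, we get $\sum_t\inner{g_t,x_t}+\|X_T\|\le\Phi_0$.

It remains to pay for the projection. As $\|M_t\|\le\|c\|_1^2\le k$, Cauchy--Schwarz gives
$$\|g_t\|\le\frac{\|X_{t-1}\|+k}{\sqrt{\|X_{t-1}\|^2+\rho^2}}\le\sqrt{1+k^2/\rho^2}\le1+\frac{k^2}{2\rho^2}.$$
Thus $\Reg_T\le\Phi_0+Tk^2/(2\rho^2)\le\sqrt{\bar\cE}+\sqrt2k+\frac32\rho$. Finally, $k\le\rho$ because $k\le T$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:limit}}]
Let $\lambda_k$ be the minimum of $\frac1{2\pi}\int|\hat c|^2S$ over complex unit filters. Since $S$ is even, this is the least eigenvalue of a real symmetric matrix, so a real filter attains it. The choice $c_j=e^{-\ii\omega j}/\sqrt k$ makes $|\hat c|^2$ the Fej\'er kernel centered at $\omega$. Hence $\lambda_k\to\min S$. Lemma~\ref{lem:ball} gives $\mathcal V_T(S,k)\le\sqrt{T\lambda_k}+3(k^2T)^{1/3}$, and the last term is $o(\sqrt T)$.

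The zero sequence shows that $\mathcal V_T(S,k)\ge0$, so suppose $\min S>0$. Take $\sigma>0$ with $\Delta=\min S-\sigma^2>0$. Let $x_t$ be a vector of length $\sigma$ orthogonal to $X_{t-1}$, multiplied by a fresh random sign. This sequence does not depend on the learner. Every learner has expected loss $0$, while $\|X_T\|=\sigma\sqrt T$. The expected regret is therefore $\sigma\sqrt T$.

We have $\cE(c)=c^\top\Gamma c$, where $\Gamma_{jl}=\sum_{t=k}^T\inner{x_{t-j},x_{t-l}}$. The diagonal entries are at most $\sigma^2T$. Every other entry is a sum of martingale differences bounded by $1$. By Azuma's inequality, all of these entries are at most $\Delta T/k$ in absolute value, except with probability $2k^2\exp(-\Delta^2T/(2k^2))=o(1/T)$. Outside that event, $\Gamma\preceq(T\min S)I$ and the sequence has spectrum at most $S$. Regret never exceeds $2T$, so $\mathcal V_T(S,k)\ge\sigma\sqrt T-o(1)$. Now let $\sigma^2\uparrow\min S$.
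\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:signs}}]
We first extend the concavity computation of \cite{Zalt} to vector signs. For $X\in\reals^d$ and Hilbert space vectors $D[1],\ldots,D[d]$, let $q[i]\propto e^{-X[i]}$ and $U=D-\En_qD$. Define
$$\Psi=\log\sum_ie^{-X[i]},\qquad\nu=\En_q\|U\|^2.$$
Fix $y\in\reals^d$ and a unit vector $\epsilon$, and differentiate in $a$ along the line $(X[i]+ay[i],\,D[i]+ay[i]\epsilon)_i$. Write $\tilde y=y-\En_qy$, $V=\En_q\tilde y^2$ and $m=\En_q[\tilde yU]$. Then $q'=-q\tilde y$, $\tilde y'=V$ and $U'=\tilde y\epsilon+m$. This gives $\Psi'=-\En_qy$, $\Psi''=V$, and
\begin{align*}
\nu'&=\En_q\big[\tilde y\,(2\inner{\epsilon,U}-\|U\|^2)\big],\\
\nu''&=2V-4\En_q[\tilde y^2\inner{\epsilon,U}]+\En_q[\tilde y^2\|U\|^2]-V\nu-2\|m\|^2.
\end{align*}
Suppose that $\|D[i]\|\le\beta\le1/9$ for all $i$. Then $\|U[i]\|\le2\beta$, $\nu\le\beta^2$ and $\|m\|^2\le\beta^2V$, so
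$$(\Psi-\nu)''\le(-1+8\beta+3\beta^2)V\le0.$$
Also $(\Psi-\nu)'=-\inner{p,y}$, where $p[i]=q[i](1+2\inner{\epsilon,U[i]}-\|U[i]\|^2+\nu)$. These numbers sum to one, and they are nonnegative since $4\beta+4\beta^2<1$.

Now consider the rounds $t_0,\ldots,t_1$ that share a value of $b$. Let $\Psi_t$ and $\nu_t^\pi$ be the values of $\Psi$ and $\nu$ at $X=\eta\sum_{s=t_0}^tx_s$ and $D=\eta D_t^\pi$. For $\pi\in\Pi_t$, the segment from time $t-1$ to time $t$ satisfies $\|D[i]\|\le\eta(b+1)\le\beta$. Apply concavity with $y=\eta x_t$ and average over $\Pi_t$:
$$\eta\inner{f_t,x_t}\le\Psi_{t-1}-\Psi_t+\frac1{|\Pi_t|}\sum_{\pi\in\Pi_t}(\nu_t^\pi-\nu_{t-1}^\pi).$$
The sets $\Pi_t$ shrink during these rounds. For $\pi\in\Pi_{t_0}$, let $t(\pi)\le t_1$ be the last round with $\pi\in\Pi_t$. Since $1/|\Pi_t|$ is nondecreasing and $\nu\ge0$, summation by parts bounds the total contribution of $\pi$ by $\beta^2/|\Pi_{t(\pi)}|$. The $j$th longest survivor has $|\Pi_{t(\pi)}|\ge j$, so these contributions add up to at most $\beta^2(1+\log|\Pi|)\le(\log d)/50$.

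Finally, $\Psi_{t_0-1}=\log d$ and $\Psi_{t_1}\ge-\eta\min_i\sum_{t=t_0}^{t_1}x_t[i]$. The regret over these rounds is thus at most $1.02\,\eta^{-1}\log d\le20\,b\sqrt{\log d\,\log(d|\Pi|)}$. The values of $b$ that occur sum to at most $4\max\{1,\min_\pi B_T^\pi\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:duel}}]
The Gaussian vector is replaced by zero with probability at most $2Te^{-L}\le1/16$. If $Q_{tt}=1$, Cauchy--Schwarz gives $m_t\ge\sqrt{2/\pi}-1/4>1/2$. The means of the $\sigma'_t$ therefore lie in $[-1,1]$, and $\En v_t=\theta_t/8$.

In the betting mode, suppose $|\mu_r|\le1/2$ for all $r<t$. Then $|\tilde\delta_r|\le2$, and so $|\mu_t|\le1152\,\eta\cdot n\cdot4L\cdot2\le1/2$. Hence the Duel is well defined. Also $|Y|\le24n\sqrt{2L}\le1/\eta$, and $Z\succeq0$ has trace at most $nk$.

\emph{Probing.} Here $Y=24(\inner{G,b}+\inner{v,\delta})$. The map $(G,\sigma')\mapsto(-G,-\sigma')$ preserves the joint law and fixes $v$. Therefore $\En\sigma'_t=0$, $\En\inner{G,b}=0$ and $\En[\inner{G,b}\inner{v,\delta}]=0$. The mode has probability $1/3$, so
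\begin{equation}\label{eq:probe}
\En Y=8\,\En\inner{v,\delta}=\sum_t\theta_t\delta_t,\qquad\En Y^2=192\,\En\big[\inner{G,b}^2+\inner{v,\delta}^2\big].
\end{equation}

\emph{Betting.} Given $G$, $v$ and the earlier rounds, $\sigma_t$ equals $\sigma$ with probability $(1+\sigma\mu_t)/2$. The conditional mean of $\tilde\delta_t$ is therefore $\frac12\sum_{\sigma=\pm1}\sigma(b_t+\sigma\delta_t)=\delta_t$. Because the $\delta_t$ are fixed in advance,
$$\En\Big[\sum_t\sigma_t\delta_t\,\Big|\,G,v,\mbox{bet}\Big]=-1152\,\eta\sum_{r<t}(v_rv_t-G_rG_t)\delta_r\delta_t=576\,\eta\big(\inner{G,\delta}^2-\inner{v,\delta}^2\big).$$
In the last step the diagonal terms cancel, since $v_t^2=G_t^2$.

In the other two modes $\En\sigma_t=0$. Multiply the last display by $1/3$ and combine it with \eqref{eq:probe}. With $\ell^\pm=b\pm\delta$, we obtain the identity
$$\En\sum_t(y_t-b_t)+\eta\,\En Y^2=192\,\eta\,\En\big[\inner{G,b}^2+\inner{G,\delta}^2\big]=96\,\eta\,\En\big[\inner{G,\ell^+}^2+\inner{G,\ell^-}^2\big].$$
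Replacing $G$ by zero only decreases the squares, so $\En\inner{G,\ell}^2\le\ell^\top Q\ell$ for every $\ell$. Each action is listened to with probability $1/6$. By the definition of $Q$, it follows that $(\ell^+)^\top Q\ell^++(\ell^-)^\top Q\ell^-=6\,\En\inner{W,Z}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:phase}}]
The interval $J_s$ lies in the deterministic interval $(t_0+2Lk(s-1),\,t_0+2Lk(s+1)]$, which has length $n$. At most $2T/n$ indices $s$ pass Step 1, and all sums below range over these. At most $2n$ rounds of the phase are played arbitrarily, at a cost of at most $4n$. For $t\in J_s^\circ$ we have $Q_{tt}=1$, so each Duel receives valid input.

\emph{The weights.} Let $\varepsilon=2^{1-L}\le1/(16T)$. Neighboring values of $\zeta_s$ have probabilities within a factor $2$, and each extreme value has probability at most $\varepsilon$. Hence $\Prob(\tau_s\in A)\le2\,\Prob(\tau_s\pm k\in A)+\varepsilon$ for every set $A$ and either sign. By independence,
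\begin{align*}
4w_s^\circ(t)&=2\,\Prob(\tau_{s-1}+k<t)\cdot2\,\Prob(\tau_s-k\ge t)\\
&\ge\big(\Prob(\tau_{s-1}<t)-\varepsilon\big)_+\big(\Prob(\tau_s\ge t)-\varepsilon\big)_+\ \ge\ w_s(t)-2\varepsilon.
\end{align*}
The mean of $\theta_t$ over $(\zeta_{s-1},\zeta_s)$ is $\bar w_s(t)=\min\{4w_s^\circ(t),w_s(t)\}$. Thus $0\le w_s(t)-\bar w_s(t)\le2\varepsilon$.

\emph{The comparison games.} Let $\cG_s$ be generated by $\zeta_0,\ldots,\zeta_s$ and all randomness used for the first $s$ pairs and duels, with $\cG_{-1}$ trivial. Let $\chi_s$ indicate that duel $s$ is run, which happens exactly when $\sum_{r\le s-2}\inner{W_r,Z_r}\le C/\eta^2$. For a duel that is not run, set $Y_s=0$ and $Z_s=0$, and let its learner draw a pair all the same. Define
$$\bar x_s=\chi_s\sum_t\bar w_s(t)x_t,\qquad\bar f_s=\tfrac12(f_s^++f_s^-).$$
Then $\|\bar x_s\|_*\le n\le1/\eta$. The variables $\chi_s$ and $\bar x_s$, and the state of learner $s\bmod2$, are $\cG_{s-2}$-measurable.

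Let $\En_s$ denote expectation given $\cG_{s-2}$ and the fresh randomness used to draw $f_s^\pm$. Under this conditioning, $(\zeta_{s-1},\zeta_s)$ keeps its original law. If we further condition on $\cG_{s-1}$ and $\zeta_s$, the input of duel $s$ is fixed and Lemma~\ref{lem:duel} applies. Averaging its two conclusions gives
$$\En_sY_s=\tfrac12\inner{f_s^+-f_s^-,\bar x_s}$$
and
\begin{align*}
\En_s\Big[\chi_s\sum_{t\in J_s}\inner{f_t-f^*,x_t}\Big]&\le\chi_s\sum_tw_s(t)\inner{\bar f_s-f^*,x_t}-\eta\,\En_sY_s^2+576\,\eta\,\En_s\inner{W_s,Z_s}\\
&\le\inner{\bar f_s-f^*,\bar x_s}-\eta\,\En_sY_s^2+4\varepsilon n+576\,\eta\,\En_s\inner{W_s,Z_s}.
\end{align*}
By the first equation, the odd indices and the even indices each form a comparison game, whose past in round $s$ is $\cG_{s-2}$. Applying \eqref{eq:compare} to both games bounds the expected regret of the phase by
$$\frac{2C}\eta+4n+8\varepsilon T+576\,\eta\,\En\sum_s\inner{W_s,Z_s}.$$
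By Step 2, the last sum never exceeds $C/\eta^2+2nk\le2C/\eta^2$. Since $4n+8\varepsilon T\le1/\eta$, the first claim follows.

\emph{The filter.} Put $A_s=Z_s/(nk)$, so that $0\preceq A_s\preceq I$ and $e^{-A_s}\preceq I-A_s/2$. The Golden--Thompson inequality, $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric $A,B$, gives
$$\tr e^{-\sum_{r\le s}A_r}\le\big(1-\tfrac12\inner{W_s,A_s}\big)\tr e^{-\sum_{r<s}A_r}.$$
Iterating and taking logarithms,
$$\sum_s\inner{W_s,Z_s}\le2\lambda_{\min}\Big(\sum_sZ_s\Big)+2nk\log k.$$
Let $W$ attain the minimum in \eqref{eq:floor}. The intervals $J_s$ are disjoint, so on every run of the algorithm $\lambda_{\min}(\sum_sZ_s)\le\inner{W,\sum_sZ_s}\le N_k$. If Step 2 ends the phase, then $k\le T$, and so $2nk\log k\le8L^2k^2\le C/(2\eta^2)$. It follows that $N_k>C/(4\eta^2)\ge CL^4k^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The sequence is fixed, so the best action $f^*$ is not random. Given $k$, let $K$ be the least power of two with $K\ge\max\{k,\,L^{-2}\sqrt{N_k/C}\}$. Then $N_K\le N_k\le CL^4K^2$. By Lemma~\ref{lem:phase}, no phase has a parameter larger than $K$. The phase with parameter $2^j$ has $1/\eta=2^{17}L^22^j$. Summing over the phases,
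$$\En\Reg_T\le O(CL^2K)=O\big(CL^2k+\sqrt{CN_k}\big).$$
The two special cases follow from Lemma~\ref{lem:compare}.
\end{proof}

The next two proofs use a smooth filter. Let $g$ be the $r$-fold convolution of the uniform distribution on $\{0,\ldots,m-1\}$, viewed as a filter of length $k=mr$. Then $\|g\|_2^2\ge1/k$, and for $0<|\omega|\le\pi$,
\begin{equation}\label{eq:spline}
|\hat g(\omega)|=\Big|\frac{\sin(m\omega/2)}{m\sin(\omega/2)}\Big|^r\le\Big(\frac\pi{m|\omega|}\Big)^r.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:examples}}]
(a) Let $k=2m$. By the Cayley--Hamilton theorem, the filters with $\sum_jc_jA^{k-1-j}=0$ form a subspace of dimension at least $m$. Let $W$ be the orthogonal projection onto it, divided by its dimension, so that $W\preceq I/m$. For $t\ge k$ and $0\le j<k$,
$$x_{t-j}=HA^{k-1-j}h_{t-k+1}+\xi_{t,j},\qquad\|\xi_{t,j}\|_*^2\le2\|v_{t-j}\|_*^2+2k\sum_{s=t-k+2}^t\|u_s\|^2.$$
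The matrix $W$ annihilates the contribution of the first term to $z_t(f)$. Hence $z_t(f)^\top Wz_t(f)\le\frac1m\sum_j\|\xi_{t,j}\|_*^2$. Summing over $t$ gives $N_k\le\frac{2k}m\sum_t\|v_t\|_*^2+\frac{2k^3}m\sum_t\|u_t\|^2$.

(b) Take $m=\lceil4\pi/\alpha\rceil$ and $r=\lceil2\log_2T\rceil$. We may assume $k=mr\le T$, since otherwise $N_k=0$. Let $c_j=g_je^{-\ii\omega_0j}/\|g\|_2$, where $\omega_0$ is the center of the arc. By \eqref{eq:spline}, $|\hat c|^2\le k4^{-r}\le T^{-3}$ off the arc. Since $\|\hat x\|_2^2\le T^2$ everywhere, the claim follows from \eqref{eq:parseval}.

(c) The filter $c_j=e^{-\ii\omega j}/\sqrt k$ satisfies $|\sum_jc_j\inner{f,x_{t-j}}|\le2B/\sqrt k$ for all $t\ge k$ and $f$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:separation}}]
Write \eqref{eq:squares} as $x=h*u$. Then $\|h\|_1=1$, so $\|x_t\|_*\le1$, and $h_0=4^{-r}\binom{2r}r\ge1/(2\sqrt r)$. The alternating binomial sum annihilates polynomials in $j$ of degree below $2r$. Subtracting from $e^{\ii\omega j^2}$ its Taylor polynomial of degree $r-1$ in $\omega j^2$ therefore shows that $|\hat h(\omega)|\le(|\omega|r^2)^r$.

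Take $m=\lceil2\pi r^2\rceil$ and $k=mr$. By \eqref{eq:spline}, $|\hat g\hat h|\le2^{-r}$ everywhere. Thus $g*h$ has at most $2k$ nonzero coefficients, each at most $2^{-r}$ in absolute value. For $c=g/\|g\|_2$ we get
$$N_k\le\cE(c)\le T\|c*h\|_1^2\le4k^34^{-r}T\le4k^3/T=O(1).$$

For the second claim, condition on $(u_s)_{s<t}$. Then $x_t-M_t=a\pm h_0u$ for a fixed vector $a$ and a fair sign. By the triangle inequality its expected norm is at least $h_0$, so its expected squared norm is at least $1/(4r)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:compare}}]
Multiplying $\bar x_s$ and $Y_s$ by $\eta$ reduces the problem to $\eta=1$. In both cases we compete with $u=(1-1/T)f^*+f_0/T$, where $f_0$ is the centroid of the convex hull of $\F$. This costs at most $2$.

\emph{Arms.} Let $p_1$ be uniform. Draw $i,j\sim p_s$ independently, propose $(e_i,e_j)$, and set $\tilde x_s=2Y_se_i/p_s[i]$. The conditional mean of $\tilde x_s$ is $\bar x_s-\inner{p_s,\bar x_s}\mathbf1$, so that of $\inner{p_s-u,\tilde x_s}$ is $\inner{p_s-u,\bar x_s}$. Let $D$ be the Bregman divergence of $-\sum_l\log p[l]$, and let $p_{s+1}$ minimize $\frac14\inner{p,\tilde x_s}+D(p,p_s)$ over the simplex. First-order optimality gives
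$$\tfrac14\inner{p_s-u,\tilde x_s}\le D(u,p_s)-D(u,p_{s+1})+\Big[\tfrac14\inner{p_s-p_{s+1},\tilde x_s}-D(p_{s+1},p_s)\Big].$$
With $a=Y_s/2\in[-\frac12,\frac12]$ and $\rho=p_{s+1}[i]/p_s[i]$, the bracket is at most
$$a(1-\rho)-(\rho-1-\log\rho)\le a-\log(1+a)\le a^2=Y_s^2/4.$$
Sum over $s$, use $D(u,p_1)\le d\log T$, and take expectations.

\emph{General sets.} Let $\mathcal K$ be the convex hull of $\F$. Only differences of actions enter the game, so we may work in the affine hull and assume that $\mathcal K$ has nonempty interior. We use the standard fact \cite{LV} that, for a universal $\kappa\ge1$, every real log-concave variable $U$ with mean $0$ and variance $1$ satisfies $\En e^{|U|/\kappa}\le2$. Expanding the exponential gives
$$\En U^4\le48\kappa^4,\qquad\log\En e^{aU}\le\kappa^2a^2\quad\mbox{for }|a|\le1/\kappa.$$

Put $\rho=192\kappa^4$ and $\lambda=1/(8\rho\kappa^2d)$. Let $p_s$ be the density on $\mathcal K$ proportional to $\exp(-\lambda\sum_{r<s}\inner{g,\tilde x_r})$, with mean $\mu_s$ and covariance $\Sigma$. Draw $g^+,g^-\sim p_s$ independently, and propose random points $f^\pm\in\F$ with means $g^\pm$. The vector $\xi=\Sigma^{-1/2}(g^+-g^-)/\sqrt2$ is isotropic and log-concave. Let $\chi$ indicate that $\|\xi\|_2^2\le\rho d$, and let $A=\En[\chi\xi\xi^\top]$. For a unit vector $e$, the inequalities of Cauchy--Schwarz and Markov give $\En[(1-\chi)\inner{e,\xi}^2]\le(48\kappa^4/\rho)^{1/2}=1/2$. So $A\succeq I/2$. Define
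$$\tilde x_s=\sqrt2\,\chi\,Y_s\,\Sigma^{-1/2}A^{-1}\xi.$$
Given $g^\pm$, the mean of $Y_s$ is $\xi^\top\Sigma^{1/2}\bar x_s/\sqrt2$, so $\tilde x_s$ has conditional mean $\bar x_s$. (Each $\tilde x_s$ is bounded, by induction, because $\Sigma^{-1}$ depends continuously on the earlier estimates.)

Moreover, $\|\Sigma^{1/2}\tilde x_s\|_2^2\le8\rho dY_s^2$. Hence $\lambda\|\Sigma^{1/2}\tilde x_s\|_2\le1/\kappa$, and
$$\log\En_{g\sim p_s}e^{-\lambda\inner{g,\tilde x_s}}\le-\lambda\inner{\mu_s,\tilde x_s}+\lambda Y_s^2.$$
The left sides sum to $\log\En_{g\sim p_1}\exp(-\lambda\sum_s\inner{g,\tilde x_s})$. Restrict this expectation to $(1-1/T)f^*+\mathcal K/T$, which has centroid $u$ and probability at least $T^{-d}$. By Jensen's inequality, the sum is at least $-d\log T-\lambda\sum_s\inner{u,\tilde x_s}$. Therefore
$$\sum_s\big(\inner{\mu_s-u,\tilde x_s}-Y_s^2\big)\le\lambda^{-1}d\log T,$$
and taking expectations proves \eqref{eq:compare} with $C=\lambda^{-1}d\log T+2$.
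\end{proof}

\end{document}
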